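# Strong Convergence Without Anchoring for Split Variational Inclusion Problems with Translation-Invariant Constraints: A Sharp Threshold at Smoothing Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong convergence for split variational inclusion problems is usually obtained by adding a viscosity, Halpern or Mann-type anchoring term. In this paper, we ask when this term is needed. Consider a solvable problem in $L^2$ whose first operator commutes with translations and whose second operator is strongly monotone or encodes an equation $Ax=b$. Suppose that $\|Ax\|$ is equivalent to the Sobolev norm $\|x\|_{H^{-s}}$. For $0<s\le 2$, two self-adaptive inertial algorithms without anchoring are shown to converge in norm, under the usual summability condition on the inertia. The exponent 2 is sharp. On the torus, one translation-invariant closed convex set gives the CQ iteration a weakly but not strongly convergent orbit for every such operator with $s>2$. For inconsistent data, norm convergence can fail for every $s>0$. As an application, we treat the X-ray transform, the three-dimensional Radon transform and the Volterra operator on bounded domains. For these operators, the nonnegatively projected Landweber method converges in norm whenever a nonnegative least-squares solution exists. For noisy versions of attainable data, the method started at zero and stopped by the discrepancy principle has the classical optimal order under Hölder source conditions of exponent less than $1/2$.

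**Keywords** Split variational inclusion problem · Strong convergence · Self-adaptive step size · Projected Landweber method · Translation invariance · Computerized tomography

**Mathematics Subject Classification** 47H05 · 47J25 · 65J20 · 65K15 · 44A12

## 1 Introduction

Let $F_1$ and $F_2$ be maximal monotone operators on real Hilbert spaces $\mathscr H_1$ and $\mathscr H_2$, and let $A:\mathscr H_1\to\mathscr H_2$ be bounded and linear. We study the split variational inclusion problem of Moudafi [1]:

$$\text{find } p\in\mathscr H_1\quad\text{such that}\quad 0\in F_1(p)\ \text{ and }\ 0\in F_2(Ap).\tag{SVIP}$$

We write $\Omega$ for its solution set. The normal cones $F_1=N_C$ and $F_2=N_Q$ of closed convex sets give the split feasibility problem [2]. The case $Q=\{b\}$ is the constrained equation $Ax=b$, $x\in C$, a standard model in tomography and deblurring.

We first recall some known methods. The basic one is due to Byrne et al. [3]:

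$$x_{n+1}=J_{\lambda F_1}(x_n-\gamma_nA^*r_n),\qquad r_n=(I-J_{\lambda F_2})Ax_n,\tag{1.1}$$

where $\gamma_n=\gamma\in(0,2/\|A\|^2)$. For normal cones this is the CQ algorithm [4]. For $Q=\{b\}$ it is the projected Landweber method [5],

$$x_{n+1}=P_C\big(x_n-\gamma_nA^*(Ax_n-b)\big).\tag{1.2}$$

López et al. [6] avoided the operator norm by means of the self-adaptive step

$$\gamma_n=\varphi_n\frac{\|r_n\|^2}{\|A^*r_n\|^2},\qquad 0<\inf\varphi_n\le\sup\varphi_n<2.\tag{1.3}$$

Chuang [8] and Majee and Nahak [9] added the inertia of Alvarez and Attouch [7]. The general convergence theorems for all these methods give weak convergence.

Tan, Qin and Yao [10] pointed to CT reconstruction as a reason for wanting convergence in norm, and they obtained it for four self-adaptive inertial algorithms. Each of these is *anchored*: the new iterate is averaged with the value of a contraction, or with the origin, using weights $\sigma_n\to0$ with $\sum\sigma_n=\infty$. The user must choose these weights, and they perturb the iteration at every step.

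It is natural to ask whether anchoring is needed in the applications that motivate it. Hundal's example [11] (see also [12, 13]) shows that (1.2) can fail to converge in norm, but it uses a specially constructed cone and an operator of rank one. Positive results are known under regularity and closed-range assumptions [14], for $\ell^1$ balls in sequence space [15], and for the nonnegative cone with one equation or with certain finite systems [16, 17]. None of them covers the Radon transform with a nonnegativity constraint. For nonnegative solutions, the survey [18] records strong convergence of (1.2) only under restrictive conditions. One such condition is compactness of $I-\gamma A^*A$, which is impossible for compact $A$ in infinite dimensions. This gap has led to modified methods; see, e.g., [19].

Imaging problems have two features that the general theory does not use. Their constraints, such as positivity, constant bounds and $L^1$ or total variation budgets, are invariant under translations. Their operators often have a finite *order* $s$, in the sense that $\|Ax\|$ is equivalent to $\|x\|_{H^{-s}}$. Our main result (Corollary 4.1) is the following dichotomy.

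> Let $A$ have order $s>0$ on $L^2(\mathbb T^d)$. The iteration (1.2), with constant or self-adaptive steps, converges in norm for every translation-invariant closed convex set $C$, every $b\in A(C)$ and every starting point **if and only if $s\le2$**.

More precisely, our contributions are as follows.

1. For $s\le2$, we prove norm convergence for solvable problems with any translation-invariant maximal monotone $F_1$, provided that $F_2$ satisfies an error bound at its unique zero. The result covers the four algorithms of [10] with $\sigma_n=0$, under the parameter conditions in Remark 3.1. The operator $A$ need not commute with translations, and the solution need not be smooth.
2. We construct counterexamples for every $s>2$. For inconsistent data, we construct counterexamples for every $s>0$.
3. In the convergent case, (1.1) with the discrepancy principle is a regularization method for $Ax=b$. It has the optimal order under additional spectral and source conditions.
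4. We prove norm convergence of nonnegatively projected Landweber iteration for full-data tomography whenever a nonnegative least-squares solution exists.

To our knowledge, these results are new.

Section 2 collects the tools. Section 3 contains the algorithms, their convergence analysis and the counterexamples. Applications are given in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $t_+=\max\{t,0\}$. For a maximal monotone $F$ and $\lambda>0$, the resolvent $J=J_{\lambda F}=(I+\lambda F)^{-1}$ and the map $I-J$ are firmly nonexpansive, and $z-Jz\in\lambda F(Jz)$; see [20]. In particular, if $0\in F(p)$, then

$$\|Jz-p\|^2\le\|z-p\|^2-\|z-Jz\|^2,\qquad \langle z-Jz,z-p\rangle\ge\|z-Jz\|^2.\tag{2.1}$$

The resolvent of $N_C$ is the metric projection $P_C$.

Let $L$ be a nonnegative self-adjoint operator in $\mathscr H_1$, possibly unbounded. For $\beta\in\mathbb R$ and $h>0$, put

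$$\|x\|_\beta=\|(I+L)^{\beta/2}x\|,\qquad R_h=(I+h^2L)^{-1},\qquad \Psi_h=I-R_h,\qquad \Phi_h(x)=\langle\Psi_hx,x\rangle .$$

The model case is $L=-\Delta$ on $L^2(\mathbb R^d)$ or $L^2(\mathbb T^d)$, where $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries normalized measure. There $\|\cdot\|_\beta$ is the $H^\beta$ norm, and $\Phi_h(x)$ measures the energy of $x$ at frequencies above $1/h$.

We say that $A$ has *order* $s>0$ if there are constants $\underline a,\overline a>0$ such that

$$\underline a\|x\|_{-s}\le\|Ax\|\le\overline a\|x\|_{-s},\qquad\forall x\in\mathscr H_1.\tag{2.2}$$

Such an operator is injective. Moreover, every $\psi$ with $\|\psi\|_s<\infty$ lies in $\operatorname{Ran}A^*$, because $Ax\mapsto\langle\psi,x\rangle$ is a bounded functional.

We call a monotone operator $F$ *$L$-monotone* if

$$\langle v,\Psi_hx\rangle\ge0\qquad\text{whenever } v\in F(x)\text{ and }h>0.\tag{2.3}$$

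This is the acute-angle condition from the perturbation theory of monotone operators [21, Chap. IV].

In the model case, let $(T_\xi x)(t)=x(t-\xi)$. An operator $F$ is *translation-invariant* if $v\in F(x)$ implies $T_\xi v\in F(T_\xi x)$ for all $\xi$. The normal cone of a translation-invariant set has this property. The next lemma uses the classical device of comparing a function with its translates; cf. [22].

**Lemma 2.1** *The following statements hold.*

1. *If $C$ is nonempty, closed and convex, and $R_hC\subset C$ for all $h>0$, then $N_C$ is $L$-monotone.*
2. *In the model case, every translation-invariant monotone operator is $L$-monotone.*

*Proof* Statement (1) follows from the definition of $N_C$. For (2), let $v\in F(x)$. Then

$$0\le\langle v-T_\xi v,x-T_\xi x\rangle=\langle v,2x-T_\xi x-T_{-\xi}x\rangle .$$

The operator $R_h=\int_0^\infty e^{-t}e^{th^2\Delta}\,dt$ is convolution with an even probability density. Integrating the inequality against this density gives (2.3). □

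**Lemma 2.2** *Let $0<h\le1$, $0<s\le2$ and $\beta\ge0$. Then:*

1. *$0\le\Phi_h(x)\le\|x\|^2$, and $\Phi_h(x)\to0$ as $h\to0$.*
2. *$\|\Psi_hx\|_{-s}\le h^{s+\beta}\|x\|_\beta$ if $s+\beta\le2$, and $\Phi_h(x)\le h^{2\beta}\|x\|_\beta^2$ if $\beta\le1$.*
3. *$\|x\|^2\le2\Phi_h(x)+4h^{-2s}\|x\|_{-s}^2$.*

*Proof* We have $\Psi_h=g(L)$ with $g(\mu)=h^2\mu/(1+h^2\mu)$. For $0\le\alpha\le2$,

$$0\le g(\mu)\le\min\{1,h^2\mu\}\le h^\alpha(1+\mu)^{\alpha/2}.$$

Thus (1) and (2) follow from the spectral theorem. If $h^2\mu\ge1$, then $2g(\mu)\ge1$. Otherwise $1+\mu\le2h^{-2}$, and so $1\le4h^{-2s}(1+\mu)^{-s}$. This proves (3). □

**Lemma 2.3** (cf. [7]) *Let $\Upsilon_n,\epsilon_n\ge0$ and $0\le\vartheta_n\le\vartheta<1$. If $\Upsilon_{n+1}\le\Upsilon_n+\vartheta_n(\Upsilon_n-\Upsilon_{n-1})+\epsilon_n$ for $n\ge1$, then*

$$\sum_{k=1}^{n-1}(\Upsilon_{k+1}-\Upsilon_k)_+\le\frac1{1-\vartheta}\Big(\Upsilon_1+\sum_{k=1}^{n-1}\epsilon_k\Big).$$

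*Proof* Sum the inequalities $(\Upsilon_{k+1}-\Upsilon_k)_+\le\vartheta(\Upsilon_k-\Upsilon_{k-1})_++\epsilon_k$. □

The last lemma is a quantitative form of an argument known from the theory of greedy algorithms; cf. [23].

**Lemma 2.4** *Let $w_n,\rho_n\ge0$ for $n_0\le n\le N$. Put $S_n=\sum_{k=n_0}^{n-1}w_k\rho_k$, and suppose that $\sum_{k=n_0}^{N-1}w_k\rho_k^2\le D$.*

1. *If $c,S_*>0$ and $\rho_n(S_*+S_n)\ge c$ for $n_0\le n\le N$, then $\rho_N\ge(c/S_*)e^{-D/c}$.*
2. *If $\eta,t_0>0$ and $\eta\le tS_n+t^{-2}\rho_n^2$ for $n_0\le n\le N$ and $0<t\le t_0$, then $\rho_N$ has a positive lower bound depending only on $\eta$, $t_0$ and $D$.*

*Proof* Under the hypothesis of (1),

$$D\ge\sum_{n=n_0}^{N-1}(S_{n+1}-S_n)\rho_n\ge c\sum_{n=n_0}^{N-1}\frac{S_{n+1}-S_n}{S_*+S_n}\ge c\log\frac{S_*+S_N}{S_*}.$$

Combining this with $\rho_N\ge c/(S_*+S_N)$ proves (1). For (2), take $S_*=\eta/(2t_0)$ and $t=\eta/(2(S_*+S_n))$. Then $t\le t_0$ and $tS_n\le\eta/2$, so (1) applies with $c=(\eta/2)^{3/2}$. □

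## 3 Main Results

In this section, we analyze two algorithms without anchoring, prove that the threshold is sharp, and then treat noisy data. Fix $\lambda>0$ and write $G=I-J_{\lambda F_2}$. The following conditions will be used.

- **(C1)** $F_1$ and $F_2$ are maximal monotone, $A$ is bounded and linear, and $\Omega\ne\emptyset$. We fix $p\in\Omega$ and put $b=Ap$.
- **(C2)** For each bounded set $B\subset\mathscr H_2$ there is a constant $K_B$ such that $\|y-b\|\le K_B\|Gy\|$ for all $y\in B$.
- **(C3)** $F_1$ is $L$-monotone.
- **(C4)** $A$ has order $s\in(0,2]$.
- **(C5)** $0\le\vartheta_n\le\vartheta<1$ and $\sum_n\vartheta_n\|x_n-x_{n-1}\|^2<\infty$.

Condition (C2) holds for $F_2=N_{\{b\}}$, where $Gy=y-b$. It also holds for strongly monotone $F_2$, whose resolvent is a strict contraction. Conditions (C1), (C2) and (C4) imply $\Omega=\{p\}$. Condition (C5) comes from [7] and can be enforced during the computation.

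Let $\varphi\in(0,2)$. We call step sizes $\gamma_n$ *$\varphi$-admissible* for the residuals $r_n$ if

$$\inf_n\gamma_n>0\qquad\text{and}\qquad\gamma_n\|A^*r_n\|^2\le\varphi\|r_n\|^2.\tag{3.1}$$

Constant steps in $(0,2/\|A\|^2)$ are admissible for a suitable $\varphi$. So is the rule (1.3), with $\gamma_n=1$ when $A^*r_n=0$. Admissible steps need not be bounded above.

### 3.1 The Algorithms 3.1 and 3.2

---

**Algorithm 3.1** The self-adaptive inertial algorithm without anchoring

**Initialization:** Choose $\varphi\in(0,2)$, $\kappa_n\in(0,1]$ with $\inf\kappa_n>0$, and $x_0,x_1\in\mathscr H_1$.

**Iterative Steps:** With steps $\gamma_n$ that are $\varphi$-admissible for $r_n=GAu_n$, compute

$$\begin{cases}u_n=x_n+\vartheta_n(x_n-x_{n-1}),\\ q_n=J_{\lambda F_1}(u_n-\gamma_nA^*GAu_n),\\ x_{n+1}=(1-\kappa_n)u_n+\kappa_nq_n.\end{cases}$$

---

**Algorithm 3.2** The inertial projection and contraction algorithm without anchoring

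**Initialization:** Choose $\zeta>0$, $\chi,\iota\in(0,1)$, $0<\inf\kappa_n\le\sup\kappa_n<2$, and $x_0,x_1\in\mathscr H_1$.

**Iterative Steps:** Define $u_n$ and $q_n$ as in Algorithm 3.1, where $\gamma_n$ is now the largest number in $\{\zeta,\zeta\chi,\zeta\chi^2,\dots\}$ for which

$$\gamma_n\|A^*GAu_n-A^*GAq_n\|\le\iota\|u_n-q_n\|.\tag{3.2}$$

Then compute

$$\begin{cases}c_n=u_n-q_n-\gamma_n(A^*GAu_n-A^*GAq_n),\\ \mu_n=\langle u_n-q_n,c_n\rangle/\|c_n\|^2\quad(\mu_n=1\text{ if }c_n=0),\\ x_{n+1}=u_n-\kappa_n\mu_nc_n.\end{cases}$$

---

**Remark 3.1** We claim no novelty for these schemes. With $\sigma_n=0$ and $\varphi_n$ as in (1.3), Algorithms 3.3 and 3.4 of [10] become Algorithm 3.1, and Algorithms 3.1 and 3.2 of [10] become Algorithm 3.2.

The inertia in [10] satisfies $\vartheta_n\le\vartheta$ and $\vartheta_n\|x_n-x_{n-1}\|\le\varpi_n$. Suppose that $\vartheta<1$ and $\sum\varpi_n<\infty$, as in the experiments there. Then (3.4) below gives $\|x_{n+1}-p\|\le\|x_n-p\|+\varpi_n$. Hence $\{x_n\}$ is bounded and (C5) holds.

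The first lemma puts both algorithms in a common form. Its estimates are standard; cf. [10].

**Lemma 3.1** *Suppose that (C1) holds. For either algorithm there exist $v_n\in F_1(q_n)$, $y_n\in\{u_n,q_n\}$, $\alpha_n>0$, numbers $w_n$ with $\inf w_n>0$, and a constant $\omega>0$ such that, with $r_n=GAy_n$,*

$$x_{n+1}=u_n-\alpha_nv_n-w_nA^*r_n,\tag{3.3}$$

$$\|x_{n+1}-p\|^2\le\|u_n-p\|^2-\omega\Sigma_n,\tag{3.4}$$

*where $\Sigma_n=w_n\|r_n\|^2+\|u_n-q_n\|^2+\|x_{n+1}-u_n\|^2$.*

*Proof* Put $z_n=u_n-\gamma_nA^*GAu_n$ and $v_n=(z_n-q_n)/\lambda\in F_1(q_n)$.

For Algorithm 3.1, take $y_n=u_n$, $\alpha_n=\kappa_n\lambda$ and $w_n=\kappa_n\gamma_n$. Then (3.3) holds. By (2.1) and (3.1),

$$\|q_n-p\|^2\le\|u_n-p\|^2-(2-\varphi)\gamma_n\|r_n\|^2-\|z_n-q_n\|^2 .$$

We also have

$$\|x_{n+1}-u_n\|^2\le\|u_n-q_n\|^2\le2\varphi\gamma_n\|r_n\|^2+2\|z_n-q_n\|^2.$$

Convexity of $\|\cdot\|^2$ and $\inf\kappa_n>0$ now give (3.4).

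For Algorithm 3.2, the map $A^*GA$ is $\|A\|^2$-Lipschitz, so the search terminates and $\inf\gamma_n>0$. By (3.2), $\|c_n-(u_n-q_n)\|\le\iota\|u_n-q_n\|$. Hence

$$\|c_n\|\ge(1-\iota)\|u_n-q_n\|,\qquad\mu_n\ge\frac{1-\iota}{(1+\iota)^2}.$$

Take $y_n=q_n$. Then $c_n=\lambda v_n+\gamma_nA^*r_n$, which gives (3.3) with $\alpha_n=\kappa_n\mu_n\lambda$ and $w_n=\kappa_n\mu_n\gamma_n$. Monotonicity of $F_1$ and (2.1) yield $\langle c_n,q_n-p\rangle\ge\gamma_n\|r_n\|^2$. Therefore $\langle c_n,u_n-p\rangle\ge\mu_n\|c_n\|^2+\gamma_n\|r_n\|^2$, and

$$\|x_{n+1}-p\|^2\le\|u_n-p\|^2-\frac{2-\kappa_n}{\kappa_n}\|x_{n+1}-u_n\|^2-2w_n\|r_n\|^2 .$$

Since $\|x_{n+1}-u_n\|\ge\kappa_n\mu_n(1-\iota)\|u_n-q_n\|$, we obtain (3.4). □

The idea of the convergence proof is as follows. The residual controls the low frequencies of the error. The resolvent of $F_1$ cannot increase the high-frequency energy, and the data step increases it only slowly. Lemma 2.4 shows that a cutoff exists at which both parts are small.

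**Theorem 3.1** *Under (C1)–(C5), every sequence $\{x_n\}$ generated by Algorithm 3.1 or Algorithm 3.2 converges in norm to $p$.*

*Proof* We use the notation of Lemma 3.1 and proceed in three claims.

**Claim 1.** *The limit $\Upsilon=\lim\|x_n-p\|^2$ exists, and $\sum\Sigma_n<\infty$.*

For any quadratic form $\mathcal Q$ and any point $z$,

$$\begin{aligned}\mathcal Q(u_n-z)={}&\mathcal Q(x_n-z)+\vartheta_n\big(\mathcal Q(x_n-z)-\mathcal Q(x_{n-1}-z)\big)\\&+\vartheta_n(1+\vartheta_n)\mathcal Q(x_n-x_{n-1}).\end{aligned}\tag{3.5}$$

Let $\Upsilon_n=\|x_n-p\|^2$. From (3.4) and (3.5),

$$\Upsilon_{n+1}+\omega\Sigma_n\le\Upsilon_n+\vartheta_n(\Upsilon_n-\Upsilon_{n-1})+2\vartheta_n\|x_n-x_{n-1}\|^2 .$$

Lemma 2.3 and (C5) give $\sum(\Upsilon_{n+1}-\Upsilon_n)_+<\infty$. Thus $\Upsilon_n$ converges, and summing the last inequality proves the claim.

In particular, $\{x_n\}$, $\{u_n\}$ and $\{q_n\}$ are bounded, and

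$$\|y_n-x_n\|\to0,\qquad\|r_n\|\to0,\qquad\sum\|x_{n+1}-q_n\|^2<\infty .$$

**Claim 2.** *There are a constant $M$ and a function $m$ with $m(h)\to0$ as $h\to0$ such that*

$$\Phi_h(x_n)\le m(h)+Mh^sS_n,\qquad S_n=\sum_{k=1}^{n-1}w_k\|r_k\|,$$

*for all $n\ge1$ and $0<h\le1$.*

Expanding $\Phi_h$ around $q_n$, we have

$$\Phi_h(x_{n+1})-\Phi_h(u_n)=2\langle\Psi_hq_n,x_{n+1}-u_n\rangle+\Phi_h(x_{n+1}-q_n)-\Phi_h(u_n-q_n).$$

Now insert (3.3). Condition (C3) gives $\langle\Psi_hq_n,v_n\rangle\ge0$. Condition (C4) and Lemma 2.2 (2) give $\|A\Psi_hq_n\|\le\overline ah^s\|q_n\|$. This last estimate is where $s\le2$ is essential. Consequently,

$$\Phi_h(x_{n+1})\le\Phi_h(u_n)+2\overline ah^s\|q_n\|\,w_n\|r_n\|+\Phi_h(x_{n+1}-q_n).\tag{3.6}$$

Apply (3.5) with $\mathcal Q=\Phi_h$ and $z=0$, and then Lemma 2.3. This gives the asserted inequality with $M=2\overline a\sup\|q_n\|/(1-\vartheta)$ and

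$$m(h)=\frac1{1-\vartheta}\Big(2\Phi_h(x_1)+\sum_{n\ge1}\big[2\vartheta_n\Phi_h(x_n-x_{n-1})+\Phi_h(x_{n+1}-q_n)\big]\Big).$$

By Lemma 2.2 (1), (C5), Claim 1 and dominated convergence, $m(h)\to0$.

**Claim 3.** *$\Upsilon=0$.*

By (C2) and (C4), $\|y_n-p\|_{-s}$ is at most a constant times $\|r_n\|$. Lemma 2.2 (3) therefore gives a constant $M'$ such that

$$\|y_n-p\|^2\le6\big(\|y_n-x_n\|^2+\Phi_h(x_n)+\Phi_h(p)\big)+M'h^{-2s}\|r_n\|^2 .$$

Suppose that $\Upsilon>0$. Choose $n_0$ so that $\|y_n-p\|^2-6\|y_n-x_n\|^2\ge\Upsilon/2$ for $n\ge n_0$. Then choose $h_0\le1$ so that

$$6\big(m(h)+\Phi_h(p)+Mh^sS_{n_0}\big)\le\Upsilon/4\qquad\text{for }h\le h_0.$$

With $t=h^s$, Claim 2 yields

$$\frac\Upsilon4\le6Mt\,(S_n-S_{n_0})+M't^{-2}\|r_n\|^2,\qquad n\ge n_0,\quad0<t\le h_0^s .$$

Since $\sum w_n\|r_n\|^2<\infty$, Lemma 2.4 (2) implies $\inf_{n\ge n_0}\|r_n\|>0$. This contradicts $\|r_n\|\to0$. □

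### 3.2 Sharpness of the Assumptions

In this subsection, $\mathscr H_1=L^2(\mathbb T^d)$ and $L=-\Delta$. As in Hundal's example [11, 12], the orbit will turn by small angles through an orthonormal sequence. The new difficulty is that the constraint set must contain every translate of the orbit.

Let $N_3<N_4<\cdots$ be positive integers, and put

$$f_k(t)=\sqrt2\cos(N_kt_1),\qquad\theta_k=\frac{\pi}{2((k+1)^3-k^3)} .$$

For $j\ge27$, let $k(j)$ be the integer $k$ with $k^3\le j<(k+1)^3$. Writing $k=k(j)$, define

$$\varepsilon_j=\tfrac12\,4^{-j^2},\qquad\ell_j=\prod_{i\ge j}\cos\theta_{k(i)},\qquad\phi_j=(j-k^3)\theta_k,$$

$$g_j=\ell_j(\cos\phi_j\,f_k+\sin\phi_j\,f_{k+1}).$$

Since $\sum_i\theta_{k(i)}^2<\infty$, we have $\|g_j\|=\ell_j\uparrow1$. Since $\ell_j=\ell_{j+1}\cos\theta_k$,

$$d_j:=g_{j+1}-g_j=\ell_{j+1}\sin\theta_k\,(-\sin\phi_j\,f_k+\cos\phi_j\,f_{k+1}).$$

This formula also holds when $j+1=(k+1)^3$. It shows that $\|d_j\|\le1$ and

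$$\langle d_i,g_j\rangle\ge0\qquad\text{for }i\le j.\tag{3.7}$$

Indeed, if $k(i)=k(j)$, the inner product is a positive multiple of $\sin(\phi_j-\phi_i)$. If $k(i)<k(j)$, then $g_j$ is orthogonal to $f_{k(i)}$ and has a nonnegative coefficient along $f_{k(i)+1}$.

Now let $p,\psi\in L^2(\mathbb T^d)$ satisfy $|p|\le2$ and $\langle\psi,p\rangle=1$. Assume that all translates of $p$ and $\psi$ are orthogonal to all $f_k$, and that

$$1-\cos(N_k\xi_1)\le4^{(k-1)^6}W(\xi),\qquad W(\xi):=1-\langle T_\xi\psi,p\rangle,\tag{3.8}$$

for all $k\ge3$ and $\xi\in\mathbb T^d$. In particular, $W\ge0$. Define

$$C=\big\{x:\ |x|\le4\text{ a.e.},\ \ \langle T_\xi(\psi-\varepsilon_id_i),x\rangle\le1\text{ for all }i\ge27,\ \xi\in\mathbb T^d\big\}\tag{3.9}$$

and

$$z_j=(1-\varepsilon_{j+1})p+g_j .$$

The set $C$ is closed, convex, bounded and translation-invariant.

**Lemma 3.2** *In this setting, the following statements hold.*

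1. *$p\in C$, and $z_j\in C$ for all $j\ge27$.*
2. *Given $K>0$, every sufficiently large $J$ has the following property. If points $y_j\in C$, $j\ge J$, satisfy $y_J=z_J$ and*

$$\langle\psi,p-y_j\rangle\le K\varepsilon_{j+1},\qquad\|y_{j+1}-z_{j+1}\|^2\le\|y_j-z_{j+1}\|^2+K\varepsilon_{j+1},\tag{3.10}$$

*then $\|y_j-p\|\ge1/2$ for all $j\ge J$.*

*Proof* (1) We have $\langle T_\xi(\psi-\varepsilon_id_i),p\rangle=1-W(\xi)\le1$, so $p\in C$. Also $|g_j|\le2$, so $|z_j|\le4$.

Let $k=k(i)$. The inner product $\langle T_\xi f_l,f_{l'}\rangle$ equals $\cos(N_l\xi_1)$ if $l=l'$ and vanishes otherwise. Thus (3.8) and $i\ge k^3$ give

$$\varepsilon_i|\langle T_\xi d_i-d_i,g_j\rangle|\le\varepsilon_i\max_{l\in\{k,k+1\}}\big(1-\cos(N_l\xi_1)\big)\le\varepsilon_i4^{k^6}W(\xi)\le\tfrac12W(\xi).$$

It follows that

$$\begin{aligned}\langle T_\xi(\psi-\varepsilon_id_i),z_j\rangle&\le(1-\varepsilon_{j+1})(1-W(\xi))+\tfrac12W(\xi)-\varepsilon_i\langle d_i,g_j\rangle\\&\le1-\varepsilon_{j+1}-\varepsilon_i\langle d_i,g_j\rangle .\end{aligned}$$

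For $i\le j$, the last expression is at most 1 by (3.7). For $i>j$, it is at most $1-\varepsilon_{j+1}+\varepsilon_i\le1$. Hence $z_j\in C$.

(2) The constraint in (3.9) with $i=j$ and $\xi=0$ gives

$$-\langle d_j,y_j\rangle\le\frac{\langle\psi,p-y_j\rangle}{\varepsilon_j}\le K\frac{\varepsilon_{j+1}}{\varepsilon_j}.$$

We have $z_{j+1}-z_j=(\varepsilon_{j+1}-\varepsilon_{j+2})p+d_j$, $\|p\|\le2$ and $\|y_j\|\le4$. Therefore

$$\begin{aligned}\|y_j-z_{j+1}\|^2-\|y_j-z_j\|^2&=\|z_{j+1}\|^2-\|z_j\|^2-2\langle y_j,z_{j+1}-z_j\rangle\\&\le\ell_{j+1}^2-\ell_j^2+24\varepsilon_{j+1}+2K\varepsilon_{j+1}/\varepsilon_j .\end{aligned}$$

Combine this with (3.10) and sum. Since $\varepsilon_{j+1}\le\varepsilon_{j+1}/\varepsilon_j=4^{-2j-1}$, we get

$$\|y_j-z_j\|^2\le1-\ell_J^2+(3K+24)\sum_{i\ge J}4^{-2i-1}.$$

For large $J$, the right-hand side is at most $1/16$ and $\ell_J\ge3/4$. As $\|z_j-p\|\ge\ell_j$, the assertion follows. □

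**Theorem 3.2** *Let $p(t)=\sqrt2\cos t_1$. There is a bounded, closed, convex and translation-invariant set $C\subset L^2(\mathbb T^d)$ containing $p$ with the following property. Let $A$ be injective, with $p\in\operatorname{Ran}A^*$ and $\|Ax\|\le\overline a\|x\|_{-s}$ for some $s>2$. Let $b=Ap$ and $\varphi\in(0,2)$. Then there is a trigonometric polynomial $x_1\in C$ such that every sequence (1.2) with $\varphi$-admissible steps satisfies*

$$x_n\rightharpoonup p\qquad\text{and}\qquad\|x_n-p\|\ge\tfrac12\quad\text{for all }n .$$

The hypotheses hold for every operator of order $s>2$. They also hold for periodic Gaussian blur.

*Proof* Take $\psi=p$ and $N_k=2^{(k-1)^6}$. Then $W(\xi)=1-\cos\xi_1$, and (3.8) is the elementary inequality

$$1-\cos N\xi_1\le N^2(1-\cos\xi_1).\tag{3.11}$$

Define $C$ by (3.9). This set does not depend on $A$.

For $k=k(j)$, we have $N_k^{-s}=2^{-s(k-1)^6}$ and $\varepsilon_{j+1}\ge2^{-1-2(k+1)^6}$. Since $s>2$, it follows that

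$$\|Az_j-b\|\le\overline a(\varepsilon_{j+1}+N_k^{-s})\le2\overline a\varepsilon_{j+1}\qquad\text{for all large }j.\tag{3.12}$$

Let $r_n=Ax_n-b$. For $z\in C$, nonexpansiveness of $P_C$ and (3.1) give

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\gamma_n\|r_n\|\big((2-\varphi)\|r_n\|-2\|Az-b\|\big).\tag{3.13}$$

With $z=p$, this shows that $\|x_n-p\|$ is nonincreasing and $r_n\to0$. Injectivity of $A$ then gives $x_n\rightharpoonup p$.

Write $\psi=A^*y^\circ$, and put $K_1=4\overline a/(2-\varphi)$ and $K=K_1\|y^\circ\|$. Choose $J$ so large that (3.12) holds for $j\ge J$ and Lemma 3.2 (2) applies. Set $x_1=z_J$. For $j\ge J$, let $n_j$ be the first index with $\|r_{n_j}\|\le K_1\varepsilon_{j+1}$. Then $n_J=1$, the sequence $\{n_j\}$ is nondecreasing, and

$$\langle\psi,p-x_{n_j}\rangle=-\langle y^\circ,r_{n_j}\rangle\le K\varepsilon_{j+1}.$$

For $n_j\le n<n_{j+1}$, we have $\|r_n\|>K_1\varepsilon_{j+2}$. By (3.12) and (3.13), these steps do not increase the distance to $z_{j+1}$. Hence $y_j=x_{n_j}$ satisfies (3.10), and so $\|x_{n_j}-p\|\ge1/2$.

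If $\{n_j\}$ were bounded, then $r_{n_j}=0$ for large $j$. This would give $x_{n_j}=p$, a contradiction. Thus $n_j\to\infty$, and monotonicity of $\|x_n-p\|$ completes the proof. □

The next theorem shows that solvability of (SVIP) cannot be weakened to the existence of a least-squares solution, at any order.

**Theorem 3.3** *Let $A$ have order $s>0$ on $L^2(\mathbb T^d)$, and let $0<\gamma\le\|A\|^{-2}$. There exist a bounded, closed, convex and translation-invariant set $C$, data $b\notin A(C)$ and a point $x_1\in C$ with the following properties. The function $\|Ax-b\|$ has a unique minimizer $p$ on $C$. The sequence (1.2) with $\gamma_n=\gamma$ satisfies $x_n\rightharpoonup p$ and $\|x_n-p\|\ge1/2$ for all $n$.*

*Proof* For $k\ge3$, put

$$m_k=3^{\lceil(k-1)^6/s\rceil+k},\qquad N_k=2m_k,\qquad a_k=a\,4^{-(k-1)^6},$$

where $a$ is chosen so that $\sum_{k\ge3}a_k=1$. Note that $a\ge4$. Define

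$$p=\sqrt2\sum_{k\ge3}2^{-k}\cos(m_kt_1),\qquad\psi=\sqrt2\sum_{k\ge3}2^ka_k\cos(m_kt_1).$$

Then $|p|\le2$ and $\langle\psi,p\rangle=1$. The $m_k$ are odd and the $N_k$ are even, which gives the required orthogonality. Moreover,

$$W(\xi)=\sum_ka_k(1-\cos m_k\xi_1),\qquad1-\cos N_k\xi_1\le4(1-\cos m_k\xi_1),$$

so (3.8) holds. Define $C$ by (3.9).

Since $m_k^s\le3^{(k-1)^6+s(k+1)}$, we have $\psi\in H^s$. Thus $\psi=A^*y^\circ$ for some $y^\circ\ne0$. Let $b=Ap+y^\circ$, and put

$$E(x):=\tfrac12\|Ax-b\|^2-\tfrac12\|Ap-b\|^2=\tfrac12\|A(x-p)\|^2+\langle\psi,p-x\rangle .$$

Letting $i\to\infty$ in (3.9) shows that $\langle\psi,p-x\rangle\ge0$ on $C$. Hence $p$ is the unique minimizer, and $b\notin A(C)$.

For large $j$ and $k=k(j)$, we have $N_k^{-2s}\le9^{-(k-1)^6}\le\varepsilon_{j+1}$. Therefore $E(z_j)\le K_1\varepsilon_{j+1}$ for some constant $K_1$ and all $j$.

The standard projected gradient inequality [24, Lemma 2.3] reads

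$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\gamma\big(E(x_{n+1})-E(z)\big),\qquad z\in C.$$

With $z=p$, it shows that $\|x_n-p\|$ is nonincreasing and $E(x_n)\to0$. Hence $x_n\rightharpoonup p$.

Take $J$ as in Lemma 3.2 (2) for $K=(1+2\gamma)K_1$, and set $x_1=z_J$. Let $n_j$ be the first index with $E(x_{n_j})\le K_1\varepsilon_{j+1}$. Then $n_J=1$ and $\langle\psi,p-x_{n_j}\rangle\le K_1\varepsilon_{j+1}$. Among the steps from $n_j$ to $n_{j+1}$, only the last can increase $\|x_n-z_{j+1}\|^2$, and it does so by at most $2\gamma K_1\varepsilon_{j+2}$. Thus $y_j=x_{n_j}$ satisfies (3.10), and $\|x_{n_j}-p\|\ge1/2$.

Since $E$ vanishes on $C$ only at $p$, we must have $n_j\to\infty$. Monotonicity of $\|x_n-p\|$ gives the result. □

### 3.3 Noisy Data

We return to a general $L$ and take $F_2=N_{\{b\}}$. Suppose that only data $b^\delta$ with $\|b^\delta-b\|\le\delta$ are known, where $\delta>0$. From a fixed point $x_1\in\mathscr H_1$, compute

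$$x_{n+1}=J_{\lambda F_1}(x_n-\gamma_nA^*r_n),\qquad r_n=Ax_n-b^\delta,\tag{3.14}$$

with $\varphi$-admissible steps. Fix $\tau>2/(2-\varphi)$. The discrepancy principle stops at the first index $N$ with $\|r_N\|\le\tau\delta$.

**Theorem 3.4** *In this setting, assume (C1), (C3) and (C4).*

1. *The index $N$ is finite, and $\|x_N-p\|\to0$ as $\delta\to0$, uniformly over the data $b^\delta$ and the $\varphi$-admissible steps.*
2. *Assume also that $A^*A$ is a nonincreasing function of $L$, and that $\|p\|_\beta,\|x_1\|_\beta<\infty$, where $0<\beta<s$ and $s+\beta\le2$. Then*

$$\|x_N-p\|\le M\delta^{\beta/(\beta+s)},$$

*with $M$ independent of $\delta$, $b^\delta$ and the steps. Under the same assumptions, the iteration with exact data satisfies $\|x_n-p\|=O(n^{-\beta/(2s)})$.*

*Proof* Put

$$e_n=x_n-p,\qquad\rho_n=\max\{\|r_n\|,\tau\delta\},\qquad S_n=\sum_{k<n}\gamma_k\rho_k,\qquad\omega=2-\varphi-2/\tau>0 .$$

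For $n<N$, we have $\rho_n=\|r_n\|$ and $\langle r_n,Ae_n\rangle\ge(1-1/\tau)\rho_n^2$. Hence

$$\|e_{n+1}\|^2\le\|e_n\|^2-\omega\gamma_n\rho_n^2,\qquad n<N,\tag{3.15}$$

and $N$ is finite. Since $\|Ae_n\|\le2\rho_n$, Lemma 2.2 (3) gives

$$\|e_n\|^2\le4\Phi_h(x_n)+4\Phi_h(p)+16\underline a^{-2}h^{-2s}\rho_n^2,\qquad n\le N,\quad0<h\le1.\tag{3.16}$$

The constants $M_i$ below do not depend on $\delta$, $b^\delta$ or the steps.

**Claim 1.** *Statement (1) holds.*

The derivation of (3.6) used only (3.3), (C3) and (C4). It applies here with $u_n=x_n$, $q_n=x_{n+1}$ and $w_n=\gamma_n$. As $\|x_n\|\le\|p\|+\|e_1\|$, we obtain

$$\Phi_h(x_n)\le\Phi_h(x_1)+M_1h^sS_n,\qquad n\le N.$$

Given $\eta>0$, choose $h_0\le1$ so that $4\Phi_h(x_1)+4\Phi_h(p)\le\eta$ for $h\le h_0$. Suppose that $\|e_N\|^2\ge2\eta$. Then (3.15) and (3.16) give

$$\eta\le M_2(tS_n+t^{-2}\rho_n^2),\qquad n\le N,\quad0<t\le h_0^s .$$

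By Lemma 2.4 (2) with $D=\|e_1\|^2/\omega$, the number $\rho_N=\tau\delta$ has a positive lower bound independent of $\delta$, the data and the steps. Thus $\|e_N\|^2<2\eta$ for all sufficiently small $\delta$.

From now on, assume the hypotheses of (2).

**Claim 2.** *For $n<N$ and $0<h\le1$,*

$$\Phi_h(x_{n+1})\le\Phi_h(x_n)+M_3\gamma_n(\delta^2+h^{s+\beta}\rho_n).$$

We have $x_n-\gamma_nA^*r_n=x_{n+1}+\lambda v$ with $v\in F_1(x_{n+1})$. By (C3),

$$\Phi_h(x_{n+1})\le\Phi_h(x_n)-2\gamma_n\langle\Psi_hx_n,A^*r_n\rangle+\gamma_n^2\Phi_h(A^*r_n).\tag{3.17}$$

Let $A=V|A|$ be the polar decomposition. Here $V$ is an isometry, and $|A|$ commutes with $\Psi_h$. Put $\tilde r=V^*r_n$. Then

$$A^*r_n=|A|\tilde r,\qquad\big\||A|e_n-\tilde r\big\|\le\delta,\qquad\|\tilde r\|^2\ge\rho_n^2-\delta^2\ge(1-\tau^{-2})\rho_n^2 .$$

The operator $\Psi_h$ is a nondecreasing function of $L$, and $A^*A$ is a nonincreasing one. Chebyshev's integral inequality for the spectral measure of $L$ at $\tilde r$ therefore gives

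$$\Phi_h(A^*r_n)\|\tilde r\|^2\le\Phi_h(\tilde r)\|A^*r_n\|^2.$$

By (3.1), $\gamma_n\Phi_h(A^*r_n)\le\varphi'\Phi_h(\tilde r)$, where $\varphi'=\varphi/(1-\tau^{-2})<2$. Furthermore, Lemma 2.2 (2) yields

$$\begin{aligned}\langle\Psi_hx_n,A^*r_n\rangle&=\langle\Psi_h|A|e_n,\tilde r\rangle+\langle A\Psi_hp,r_n\rangle\\&\ge\Phi_h(\tilde r)-\delta\,\Phi_h(\tilde r)^{1/2}-\overline ah^{s+\beta}\|p\|_\beta\,\rho_n .\end{aligned}$$

Insert both estimates in (3.17) and use $2\delta t-(2-\varphi')t^2\le\delta^2/(2-\varphi')$. This proves the claim.

**Claim 3.** *Statement (2) holds.*

Let $\nu=\beta/(\beta+s)<1/2$. For $\epsilon\ge\tau\delta$, let $n(\epsilon)\le N$ be the first index with $\|r_n\|\le\epsilon$, and put $E(\epsilon)=\|e_{n(\epsilon)}\|^2$. For $n<n(\epsilon)$ we have $\delta^2\le\delta^2\rho_n/\epsilon$. Thus Claim 2, (3.16) and Lemma 2.2 (2) give

$$E(\epsilon)\le M_4\big[h^{2\beta}+(h^{s+\beta}+\delta^2/\epsilon)S_{n(\epsilon)}+h^{-2s}\epsilon^2\big].\tag{3.18}$$

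Fix $\eta\in(0,\tau^{-2}]$, and set

$$\epsilon_0=\delta/\sqrt\eta,\qquad\Gamma=\sup_{\epsilon\ge\epsilon_0}\epsilon^{-2\nu}E(\epsilon)<\infty .$$

On the block of indices $n(2^{j+1}\epsilon)\le n<n(2^j\epsilon)$, we have $\rho_n>2^j\epsilon$. By (3.15), for $\epsilon\ge\epsilon_0$,

$$S_{n(\epsilon)}\le\sum_{j\ge0}\frac{E(2^{j+1}\epsilon)}{\omega2^j\epsilon}\le M_5\Gamma\epsilon^{2\nu-1},$$

where $M_5$ depends only on $\omega$ and $\nu$.

If $\epsilon_0\le\epsilon\le1$, take $h^{s+\beta}=\eta\epsilon$ in (3.18). Since $\delta^2/\epsilon\le\eta\epsilon$, we find

$$\epsilon^{-2\nu}E(\epsilon)\le M_4(1+\eta^{-2})+2\eta M_4M_5\Gamma .$$

If $\epsilon>1$, the left-hand side is at most $\|e_1\|^2$. Choosing $\eta$ with $4\eta M_4M_5\le1$, we conclude that

$$\Gamma\le\max\{\|e_1\|^2,\,2M_4(1+\eta^{-2})\}.$$

Hence $\|e_N\|^2\le E(\epsilon_0)\le\Gamma\eta^{-\nu}\delta^{2\nu}$, which is the first estimate.

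With exact data, $\|e_{n+1}\|^2\le\|e_n\|^2-(2-\varphi)\gamma_n\|r_n\|^2$ for all $n$. We may assume that no $r_n$ vanishes. Applying the first estimate with $b^\delta=b$ and $\delta=\|r_n\|/\tau$ gives $\|e_n\|\le M\|r_n\|^\nu$. Thus $\Upsilon_n=\|e_n\|^2$ satisfies $\Upsilon_{n+1}\le\Upsilon_n-c\Upsilon_n^{1+s/\beta}$ for some $c>0$. By convexity, $\Upsilon_{n+1}^{-s/\beta}\ge\Upsilon_n^{-s/\beta}+cs/\beta$, and the second estimate follows. □

**Remark 3.2** We add three comments on these results.

(i) Under (C2)–(C4), the weak convergence of the iterations in [3, 5, 6] is strong convergence, and the anchoring in [10] can be omitted. The anchored methods retain the advantage of not requiring these conditions.

(ii) The two sides of the threshold reflect the same fact. Translation invariance controls second differences of $x$. This produces the restriction $s\le2$ in Lemma 2.2 (2) and the factor $N^2$ in (3.11).

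(iii) The iterates in Theorems 3.2 and 3.3 are uniformly bounded functions. Hence they fail to converge even in measure.

## 4 Applications

### 4.1 Application to Translation-Invariant Split Problems

**Corollary 4.1** *Let $A$ have order $s>0$ on $L^2(\mathbb T^d)$. Fix either a constant step in $(0,2/\|A\|^2)$ or the rule (1.3). The following statements are equivalent.*

1. *$s\le2$.*
2. *The iteration $x_{n+1}=J_{\lambda F_1}(x_n-\gamma_nA^*(Ax_n-b))$ converges in norm for every translation-invariant maximal monotone $F_1$, every $b\in A(F_1^{-1}(0))$ and every $x_1$.*
3. *The iteration (1.2) converges in norm for every translation-invariant closed convex set $C$, every $b\in A(C)$ and every $x_1$.*

*Proof* Lemma 2.1 (2) and Theorem 3.1 show that (1) implies (2). Taking $F_1=N_C$ shows that (2) implies (3). By Theorem 3.2, (3) fails when $s>2$. □

Statement (2) includes split minimization problems with $F_1=\partial f$, where $f$ is proper, convex, lower semicontinuous and translation-invariant. The resolvent may also be any firmly nonexpansive denoiser that commutes with translations and fixes the solution, since such a map is the resolvent of a translation-invariant maximal monotone operator.

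### 4.2 Application to Tomography and the Volterra Equation

A bounded domain is not translation-invariant, but the abstract results still apply with a different $L$. Let $\mathscr H_1=L^2(D)$, and let $A$ be one of the following operators:

- **(a)** the X-ray transform on a bounded open set $D\subset\mathbb R^d$, $d\ge2$, which for $d=2$ is the Radon transform of CT;
- **(b)** the Radon transform on a bounded open set $D\subset\mathbb R^3$;
- **(c)** the Volterra operator $(Ax)(t)=\int_0^tx$ on $D=(0,1)$, used in [10, Example 5.2].

The space $\mathscr H_2$ is the usual $L^2$ space over all lines, over all planes, or over $(0,1)$, respectively. These operators are bounded and injective.

In each case there is a Hilbert function space $\mathcal E$ with a bounded restriction map $B:\mathcal E\to L^2(D)$ such that

$$\|Ax\|=\|B^*x\|_{\mathcal E},\qquad\big\|\min\{\max\{U,\alpha_-\},\alpha_+\}\big\|_{\mathcal E}\le\|U\|_{\mathcal E}\tag{4.1}$$

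for $x\in L^2(D)$, $U\in\mathcal E$ and $-\infty\le\alpha_-\le0\le\alpha_+\le\infty$.

Indeed, in cases (a) and (b), the Fourier slice theorem [25, Chap. II] gives

$$\|Ax\|^2=c\int|\hat x(\xi)|^2|\xi|^{-m}\,d\xi,$$

with $m=1$ and $m=2$, respectively. Take for $\mathcal E$ the homogeneous Sobolev space $\dot H^{m/2}(\mathbb R^d)$, with a suitably scaled norm. It consists of the functions in $L^{2d/(d-m)}$ with finite energy

$$\iint\frac{|U(t)-U(t')|^2}{|t-t'|^{d+1}}\,dt\,dt'\quad(m=1),\qquad\int|\nabla U|^2\quad(m=2),$$

and truncation does not increase these integrals; see [26, Chap. 1]. In case (c), take $\mathcal E=\{U\in H^1(0,1):U(1)=0\}$ with norm $\|U'\|$, and use $\int xU=-\int(Ax)U'$.

**Corollary 4.2** *Let $A$ be as in (a), (b) or (c), and let*

$$C=\{x\in L^2(D):\ \alpha_-\le x\le\alpha_+,\ \|x\|_{L^1}\le t\},$$

*where $-\infty\le\alpha_-\le0\le\alpha_+\le\infty$ and $0<t\le\infty$. Let $p\in C$, $b=Ap$, $F_1=N_C$ and $F_2=N_{\{b\}}$.*

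1. *Under (C5), Algorithms 3.1 and 3.2 converge in norm to $p$.*
2. *The iteration (3.14), stopped as in Sect. 3.3, satisfies $\|x_N-p\|\to0$ as $\delta\to0$.*
3. *If, in addition, $x_1=0$ and $p\in\operatorname{Ran}\big((A^*A)^\mu\big)$ with $0<\mu<1/2$, then $\|x_N-p\|=O(\delta^{2\mu/(2\mu+1)})$.*

*Proof* Let $L=(A^*A)^{-1}$. Then

$$\|x\|_{-1}\le\|Ax\|\le(1+\|A\|^2)^{1/2}\|x\|_{-1},$$

so (C4) holds with $s=1$.

We verify (C3) by the usual truncation argument for Dirichlet forms [26]. By (4.1), $A^*A=BB^*$. Hence $R_hx=BB^*(BB^*+h^2I)^{-1}x=BU$, where $U$ is the unique minimizer of

$$\|BU-x\|^2+h^2\|U\|_{\mathcal E}^2 .$$

If $\alpha_-\le x\le\alpha_+$, then truncating $U$ to $[\alpha_-,\alpha_+]$ increases neither term. Uniqueness gives $\alpha_-\le R_hx\le\alpha_+$.

This argument applies to every interval containing 0, so $R_h$ does not increase the $L^\infty$ norm. By symmetry and duality, it does not increase the $L^1$ norm. Thus $R_hC\subset C$, and Lemma 2.1 (1) gives (C3). The assertions follow from Theorems 3.1 and 3.4, with $\beta=2\mu$. □

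The order in (3) is the classical optimal order for the unconstrained equation on these source sets [27, Chap. 3].

For the nonnegative cone, the consistency assumption can also be removed, in contrast with Theorem 3.3.

**Theorem 4.1** *Let $A$ be as in (a), (b) or (c), let $b\in\mathscr H_2$, and let $0<\gamma<2/\|A\|^2$. Suppose that $\|Ax-b\|$ attains its minimum over $\{x\ge0\}$ at $p$. Then, for every $x_1\in L^2(D)$, the iteration*

$$x_{n+1}=\big(x_n-\gamma A^*(Ax_n-b)\big)_+$$

*converges in norm to $p$.*

*Proof* Put $g=A^*(Ap-b)$, $e_n=x_n-p$ and $\rho_n=\|Ae_n\|$. Optimality gives $g\ge0$ and $gp=0$ almost everywhere. Thus

$$p=(p-\gamma g)_+,\qquad x_{n+1}=(x_n-\gamma g-\gamma A^*Ae_n)_+ .$$

It follows that

$$\|e_{n+1}\|^2\le\|e_n\|^2-\gamma(2-\gamma\|A\|^2)\rho_n^2 .$$

Hence $\|e_n\|$ is nonincreasing, $\sum\rho_n^2<\infty$ and $e_n\rightharpoonup0$.

Define $\tilde x_1=x_1$ and $\tilde x_{n+1}=(\tilde x_n-\gamma A^*Ae_n)_+$. By induction, $x_n\le\tilde x_n$, with equality on $\{g=0\}$. On $\{g>0\}$ we have $e_n=x_n\ge0$ for $n\ge2$. Therefore

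$$\|e_n\|^2\le\langle\tilde x_n,e_n\rangle-\langle p,e_n\rangle,\qquad n\ge2 .$$

Let $\eta>0$. Since $B^*$ is injective, $B$ has dense range, so we can choose $U_1\in\mathcal E$ with $\|BU_1-x_1\|\le\eta$. Put $U_{n+1}=(U_n-\gamma B^*e_n)_+$. Then $BU_n$ obeys the same recursion as $\tilde x_n$, and so $\|BU_n-\tilde x_n\|\le\eta$. By (4.1),

$$\|U_n\|_{\mathcal E}\le\|U_1\|_{\mathcal E}+S_n,\qquad S_n=\gamma\sum_{k<n}\rho_k .$$

Consequently,

$$\|e_n\|^2\le\eta\|e_1\|+(\|U_1\|_{\mathcal E}+S_n)\rho_n-\langle p,e_n\rangle .$$

The middle term has lower limit zero. Otherwise Lemma 2.4 (1), applied from a large index onward, would bound $\rho_n$ away from zero. Thus $\lim\|e_n\|^2\le\eta\|e_1\|$. Since $\eta$ is arbitrary, the proof is complete. □

## 5 The Conclusion

For consistent equations on the torus with an operator of finite order $s$, we have shown that the unanchored iteration converges in norm for all translation-invariant constraints exactly when $s\le2$. The positive result extends to split variational inclusions satisfying (C1)–(C4), with self-adaptive steps and with inertia satisfying (C5). It applies to full-data tomography with nonnegativity or box constraints, where the unmodified iteration with the discrepancy principle is also a regularization method. No numerical experiments are reported, since weak and strong convergence coincide in finite dimensions.

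Our counterexamples concern the basic iteration (1.2) and specially constructed invariant sets. They do not decide what happens for the nonnegative cone when $s>2$. Limited-angle tomography is also outside the scope of our applications.
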